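# INFERENCE ON LATENT STRUCTURES WHEN THE NUMBER OF TYPES IS UNCERTAIN

Claude

*Autonomous unpublished manuscript*

We consider nonparametric mixtures of $q$ conditionally independent measurements in which $p$ latent types are discernible and up to $r$ further types may have been overlooked. The targets are the shares and distributions of $p$ groups of true types. When the component distributions of the $p$ types are linearly independent, there are three thresholds. If $q\ge r+3$, there are confidence sets that are valid in finite samples whatever the overlooked types are, and that shrink at the parametric rate when there are none. If shares are bounded away from zero, this rate holds uniformly on a fixed neighborhood of the $p$-type model when $q\ge 2r+3$, and one asymptotically-linear expansion holds along all sequences approaching that model when $q\ge 4r+3$. No threshold can be lowered if two types have bounded likelihood ratios and the bound on shares is small. The first two positive results extend to all models that satisfy Kruskal's condition after deletion of any $r$, respectively $2r$, measurements. They follow from Lipschitz versions of Kruskal's theorem for mixtures with surplus components.

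*AMS 2000 subject classifications:* 15A69, 62G15, 62G20, 62H30.

*Keywords and phrases:* finite mixture, honest inference, Kruskal's theorem, latent structure, model selection.

## 1. Introduction

Repeated measurements make it possible to learn about unobserved types without parametric assumptions. Hall and Zhou [2003] established this for two types and three conditionally independent measurements. Allman, Matias and Rhodes [2009] used the theorem of Kruskal [1977] to cover any number of types. Bonhomme, Jochmans and Robin [2014] turned identification into an estimator with conventional large-sample behavior. Their distribution theory takes the number of types as known, and they leave open how to account for uncertainty about it.

The number of types can be estimated consistently (Kasahara and Shimotsu 2014; Kwon and Mbakop 2021), but this does not settle the matter. Data can bound the complexity of a mixture only from below (Donoho 1988), since a type may be rare or may resemble another. Confidence statements that treat a selected model as known need not be uniformly valid (Leeb and Pötscher 2005). The question is whether the types that have been found correspond, up to sampling error, to subpopulations made up of true types.

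For parametric kernels, mixtures with surplus components are well understood under strong-identifiability conditions; see Chen [1995], Heinrich and Kahn [2018], and Le, Pham, Rinaldo and Ho [2026]. In particular, weights summed over clusters of components converge faster than the components themselves (Manole and Ho 2022). Those conditions fail here. Any type can be split in two along a single measurement without changing the distribution of the data, and the two parts need not be close.

In this paper we show that the answer depends on how many measurements are available beyond those needed for identification. Under the rank condition of Bonhomme, Jochmans and Robin [2014], each type that may have been overlooked costs one measurement for honest inference at the parametric rate. With shares bounded away from zero, it costs two for estimation that is uniform on a neighborhood, and four for a uniform asymptotically-linear expansion. When types overlap, all three costs are exact. In particular, with three measurements and bounded likelihood ratios, the possibility of one overlooked type prevents honest confidence sets for the types from shrinking at all.

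Our main tools are two Lipschitz bounds that compare decompositions of different lengths. They do not require linear independence. For decompositions of the same minimal length, a robust form of Kruskal's theorem is due to Bhaskara, Charikar and Vijayaraghavan [2014]. Exact decompositions with surplus terms are treated by Lovitz and Petrov [2023], whose splitting theorem yields the noiseless case of our Theorem 1. Recent work also covers border rank (Blomenhofer and Lovitz 2026) and computation (Sivan 2026) under Kruskal's condition. Parametric rates need a bound that stays linear in the noise while surplus types vanish, collide, or move along unidentified directions. To our knowledge, such bounds and the resulting thresholds are new. Our estimators involve nonconvex optimization, and we make no claim about computational cost. Proofs are in the Appendix.

## 2. Identification with surplus types

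### 2.1. *Terminology and general notation.*

A *structure* $G$ is a finite list of types $a$, each with a share $w_a>0$ and a product distribution $x_a$ for the measurements $(y_1,\ldots,y_q)$. The shares sum to one, and the data have distribution $P_G\equiv\sum_a w_ax_a$. We write $\mathcal G(m,\eta)$ for the structures with at most $m$ types, all with share at least $\eta\ge0$. No rank, separation, or smoothness condition is imposed on this class.

Throughout, $G_0$ is a structure with $p\ge2$ types and distribution

$$
P_0=\sum_{j=1}^p\pi_jz_j,\qquad z_j\equiv\bigotimes_{i=1}^q\mu_{ij}.
$$

We write $\mu f$ for $\int f\,\mathrm d\mu$. For each $i$, let $\mathcal F_i$ be a class of measurable functions of $y_i$ with values in $[-1,1]$, called *tests*. For a signed measure $P$, put

$$
\|P\|\equiv\sup\{|P(f_1\otimes\cdots\otimes f_q)|:f_i\in\mathcal F_i\}.
$$

The following condition is maintained.

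**ASSUMPTION 1** (tests). *Each $\mathcal F_i$ contains a finite set $\mathcal B_i$, with $1\in\mathcal B_i$, such that no nonzero measure in the span of $\mu_{i1},\ldots,\mu_{ip}$ vanishes on all of $\mathcal B_i$.*

For real-valued measurements, the constant and the indicators of half-lines satisfy Assumption 1 for every $G_0$, and $\|\cdot\|$ is then the Kolmogorov norm.

Because types can be split without observable consequence, the natural targets are groups of types.

**DEFINITION 1** (grouping). *A grouping of $G$ is a list $\theta=(\theta_1,\ldots,\theta_k)$ with $\theta_j=\sum_{a\in A_j}w_ax_a$, where $A_1,\ldots,A_k$ partition the types of $G$. Empty groups are allowed. The set of all groupings is $\Theta(G)$.*

Thus $\theta_j1$ is the share of group $j$, and $\theta_j/\theta_j1$ is the distribution of the measurements in that group. Let $\theta_0\equiv(\pi_1z_1,\ldots,\pi_pz_p)$. For lists of equal length, $d(\theta,\theta')$ is the minimum of $\max_j\|\theta_j-\theta_j'\|$ over relabelings of $\theta'$. For lists of unequal length it is infinite. We write $\theta(G)$ for a grouping of $G$ closest to $\theta_0$, labeled to match $\theta_0$.

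### 2.2. *Spare measurements.*

For $S\subseteq\{1,\ldots,p\}$, let $d_i(S)$ be the dimension of the span of $\{\mu_{ij}:j\in S\}$. Lovitz and Petrov [2023] showed that the measurements in an index set $I$ identify $G_0$ among structures with at most $p$ types if

$$
\sum_{i\in I}\big(d_i(S)-1\big)\ge2|S|-1\qquad\text{whenever }|S|\ge2.\tag{2.1}
$$

This is implied by Kruskal's condition in the form of Sidiropoulos and Bro [2000], which is $\sum_{i\in I}(k_i-1)\ge2p-1$, where $k_i$ is the Kruskal rank of $\mu_{i1},\ldots,\mu_{ip}$.

**DEFINITION 2** (spare measurements). *$G_0$ has $s\ge0$ spare measurements if (2.1) holds for every $I$ with $|I|\ge q-s$.*

The leading case is the one studied by Bonhomme, Jochmans and Robin [2014].

**ASSUMPTION 2** (rank). *We have $q\ge3$, and $\mu_{i1},\ldots,\mu_{ip}$ are linearly independent for every $i$.*

Under Assumption 2 there are $q-3$ spare measurements. We impose it only where stated.

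### 2.3. *Stability.*

Our first result compares $G_0$ with an arbitrary structure that has up to $r$ surplus types.

**THEOREM 1** (overlooked types). *Let $G_0$ have $r$ spare measurements. There is a constant $C$ such that*

$$
d\big(\theta(G),\theta_0\big)\le C\,\|P_G-P_0\|\qquad\text{for all }G\in\mathcal G(p+r,0).
$$

The second compares two structures that may both have surplus types. Neither needs to be identified.

**THEOREM 2** (uniform stability). *Let $G_0$ have $2r$ spare measurements, and let $\eta>0$. There are constants $\delta_0>0$ and $C$ with the following property. If $G,G'\in\mathcal G(p+r,\eta)$ have groupings $\theta,\theta'$ into $p$ groups, with $\|\theta_j-\theta_{0j}\|\le\delta_0$ and $\|\theta'_j-\theta_{0j}\|\le\delta_0$ for all $j$, then*

$$
\max_j\|\theta_j-\theta_j'\|\le C\,\|P_G-P_{G'}\|.
$$

In both theorems the constants depend on the tests only through the sets $\mathcal B_i$. Together, the theorems show that $\theta(G)$ is a Lipschitz function of $P_G$ near $P_0$, however similar the types within a group are. A bound on shares is needed in Theorem 2 because a very rare type could be placed in any group.

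## 3. Estimation and inference

Let $P_n$ be the empirical distribution of a random sample of size $n$. In this section we maintain the following condition.

**ASSUMPTION 3** (sampling). *For each $\alpha\in(0,1)$ there is a known $c_\alpha$ such that $\Pr_P[\sqrt n\,\|P_n-P\|>c_\alpha]\le\alpha$ for all $n$ and $P$.*

This holds for finite classes of tests, and for half-lines by Kiefer [1961]. Where measurability is in doubt, probability bounds refer to inner or outer probability as appropriate.

### 3.1. *Honest confidence sets.*

The analyst specifies a class $\mathcal G\equiv\mathcal G(\bar p,\eta)$, where $\eta=0$ is allowed. We suppose that $G_0\in\mathcal G$ and write $r\equiv\bar p-p$. A *report* consists of a list of measures $\widehat\theta$, whose length may depend on the data, and a radius $\widehat\rho$. It is *honest* at level $1-\alpha$ if

$$
\Pr\nolimits_{P_G}\big[d(\widehat\theta,\Theta(G))\le\widehat\rho\,\big]\ge1-\alpha\qquad\text{for all }G\in\mathcal G\text{ and all }n.
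$$

That is, the true types can be sorted into groups that are within $\widehat\rho$ of the reported ones. Any $\widehat\theta$ can be given the radius

$$
\widehat\rho\equiv\sup\big\{d(\widehat\theta,\Theta(G)):G\in\mathcal G,\ \|P_G-P_n\|\le c_\alpha/\sqrt n\big\},\tag{3.1}
$$

with $\sup\emptyset\equiv0$. The constants of Theorems 1 and 2 do not enter (3.1).

To estimate $k$ groups, let $\widetilde G$ and $\widehat G$ minimize $\|P_G-P_n\|$, up to $1/n$, over $\mathcal G(k,0)$ and $\mathcal G$, respectively. Let $\widetilde\theta$ list the weighted components of $\widetilde G$, padded with zeros to length $k$. Our estimator $\widehat\theta$ is a grouping of $\widehat G$ closest to $\widetilde\theta$. One data-driven choice of $k$ is the smallest number $\widehat p$ for which $\|P_{\widetilde G}-P_n\|\le n^{-1/4}$.

**THEOREM 3** (honest inference). *Let $\widehat\rho$ be given by (3.1).*

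*(i) The report is honest, however $\widehat\theta$ and its length are chosen.*

*(ii) Let $G_0$ have $r$ spare measurements, and take $k=\widehat p$. Under $P_0$, $\Pr[\widehat p=p]\to1$ and*

$$
d(\widehat\theta,\theta_0)+\widehat\rho=O_P(1/\sqrt n).
$$

*The radius has the same order for any other $\sqrt n$-consistent estimator of $\theta_0$.*

*(iii) Let $G_0$ have $2r$ spare measurements, let $\eta>0$, and take $k=p$. There is a $\delta>0$ such that*

$$
d(\widehat\theta,\theta(G))+\widehat\rho=O_P(1/\sqrt n)
$$

*under $P_G$, uniformly over $G\in\mathcal G$ with $\|P_G-P_0\|\le\delta$.*

In part (iii), $p$ is only the number of groups reported. The true number of types can be anywhere from $p$ to $p+r$, and it need not be detectable.

### 3.2. *Distribution theory.*

Let Assumption 2 hold. Fix a group $j$ and a product of tests $f=f_1\otimes\cdots\otimes f_q$. The choice $f=1$ gives the share of the group.

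The matrix with entries $\mu_{il}b$, for $b\in\mathcal B_i$ and $l\le p$, has full column rank. Row $j$ of its Moore–Penrose inverse defines a function $u_{ij}$ in the span of $\mathcal B_i$ with $\mu_{il}u_{ij}=1\{l=j\}$. Put $g_i\equiv(\mu_{ij}f_i)\,u_{ij}$ and

$$
\psi(y)\equiv\sum_{M\subseteq\{1,\ldots,q\}:\,|M|>q/2}\ \prod_{i\in M}g_i(y_i)\prod_{i\notin M}\big(f_i(y_i)-g_i(y_i)\big).\tag{3.2}
$$

For $f=1$, this is the majority-vote polynomial evaluated at $q$ unbiased indicators of type $j$. It is insensitive to perturbations up to a high order, in the spirit of Mackey, Syrgkanis and Zadik [2018].

Take $k=p$, and label the estimated groups to match $\theta_0$. Let $\widehat\psi$ be (3.2) computed from the components of $\widetilde G$, and define

$$
\widehat\vartheta\equiv\widehat\theta_jf+(P_n-P_{\widehat G})\widehat\psi .
$$

**THEOREM 4** (asymptotic normality). *Let Assumption 2 hold, with $q\ge4r+3$ and $\eta>0$. Along every sequence $G_n\in\mathcal G$ with $P_{G_n}\to P_0$ in total variation,*

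$$
\sqrt n\,\big(\widehat\vartheta-\theta_j(G_n)f\big)=\sqrt n\,(P_n-P_{G_n})\psi+o_P(1),
$$

*and this converges in distribution to $\mathcal N(0,\operatorname{var}_{P_0}\psi)$. The sample variance of $\widehat\psi$ is consistent for $\operatorname{var}_{P_0}\psi$.*

The sequence may converge arbitrarily slowly. So, when the variance is positive, the usual Wald interval is valid whether the surplus types are undetectable, detectable, or borderline.

### 3.3. *Impact of $q$.*

Under Assumption 2, the results above require $q\ge r+3$, $q\ge2r+3$, and $q\ge4r+3$. We now show that these requirements are sharp. Say that types 1 and 2 *overlap* if $\mu_{i2}\le L\mu_{i1}$ for all $i$ and some finite $L$.

**THEOREM 5** (sharpness). *Let Assumption 2 hold.*

*(i) Let $q<r+3$. If types 1 and 2 overlap and $\eta$ is small enough, there is a $t>0$ such that every honest report satisfies*

$$
\Pr\nolimits_{P_0}\big[d(\widehat\theta,\theta_0)+\widehat\rho\ge t\big]\ge1-\alpha\qquad\text{for all }n.
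$$

*If instead $\eta=0$ and, for each $i$, both $\chi^2$-divergences between $\mu_{i1}$ and $\mu_{i2}$ are finite, then no honest report has $d(\widehat\theta,\theta_0)+\widehat\rho=O_P(1/\sqrt n)$ under $P_0$.*

*(ii) Let $q<2r+3$ and $\eta<4^{-r}\min_j\pi_j$. There are $G,G'\in\mathcal G$, with $P_G=P_{G'}$ arbitrarily close to $P_0$ in total variation, such that $\theta(G)$ and $\theta(G')$ give group 2 different shares. Hence no estimator of $\theta(G)$ is uniformly consistent on any neighborhood of $P_0$.*

*(iii) Let $q<4r+3$ and $\eta<4^{-r}\min_j\pi_j$, and let types 1 and 2 overlap. No estimator of the share of group 2 has the expansion in Theorem 4, along all such sequences, for any fixed bounded function $\psi$.*

The second statement in part (i) covers Gaussian location mixtures. Moreover, part (i) is not a consequence of admitting unidentified structures. If each measurement can take at least $\bar p$ values, it remains true when honesty is required only over structures with linearly independent components.

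## 4. Finite-mixture models

### 4.1. *Mixtures of discrete measures.*

When the measurements have finite support, the tests can be the constant and the cell indicators. Then (3.1) is a finite-dimensional optimization problem. If every Kruskal rank is at least $k_0\ge2$ and Kruskal's condition holds, there are

$$
q-\left\lceil\frac{2p-1}{k_0-1}\right\rceil
$$

spare measurements. For example, consider binary items whose success probabilities differ across types. Theorem 3(ii) applies when $q\ge2p+r-1$, and Theorem 3(iii) applies when $q\ge2p+2r-1$. We do not claim that these counts are sharp when Assumption 2 fails.

### 4.2. *Mixtures of continuous measures.*

Bonhomme, Jochmans and Robin [2014] showed that component densities can be estimated at univariate rates when $p$ is known. The same is true of group densities when the number of types is uncertain.

Let the measurements lie in $[0,1]$, and let $\phi_1=1,\phi_2,\ldots$ be the orthonormal cosine basis. Suppose that sets $\mathcal B_l$ as in Assumption 1 are given. Sufficiently many rescaled basis functions will do. Here we define $\theta(G)$ using all measurable functions bounded by one as tests.

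Fix a measurement $i$. For each $k\le\kappa$, compute the $p$-group estimator $\widehat\theta^{(k)}$ from the tests $\mathcal B_l$, with $\phi_k/\sqrt2$ added for $l=i$. Label its groups to be closest to those of $\widehat\theta^{(1)}$ on the tests $\mathcal B_l$. Let $\widehat\gamma_{jk}$ be the mean of $\phi_k(y_i)$ in its $j$th group, or zero if that group is empty. Set $\widehat f_{ij}\equiv\sum_{k\le\kappa}\widehat\gamma_{jk}\phi_k$.

**PROPOSITION 1** (convergence rates). *Let $G_0$ have $2r$ spare measurements, and let $\eta>0$. There are constants $\delta>0$ and $C$ with the following property. Let $G\in\mathcal G$ have $P_G$ within $\delta$ of $P_0$ in total variation. Suppose that $y_i$ has a square-integrable density $f_{ij}=\sum_k\gamma_{jk}\phi_k$ in group $j$ of $\theta(G)$. Then, up to a relabeling of the estimated groups,*

$$
\mathbb E\,\|\widehat f_{ij}-f_{ij}\|_2^2\le C\,\frac\kappa n+\sum_{k>\kappa}\gamma_{jk}^2 .
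$$

If the last sum is $O(\kappa^{-2\beta})$, choosing $\kappa\asymp n^{1/(2\beta+1)}$ gives the univariate rate $n^{-2\beta/(2\beta+1)}$.

## APPENDIX

We first record a consequence of Definition 2. If $G_0$ has $s$ spare measurements, $|J|\le s$, and $|S|\ge2$, then

$$
\sum_{i\notin J}\big(d_i(S)-1\big)\ge2|S|-1+s-|J|.\tag{A.1}
$$

To see this, delete $s-|J|$ further measurements with $d_i(S)\ge2$, one at a time. By (2.1) such a measurement is available at each step, and the final sum is at least $2|S|-1$.

**Reduction to arrays.** Theorems 1 and 2 are proved by contradiction, along a sequence of counterexamples in which the tests may vary but always contain the $\mathcal B_i$. We suppress the sequence index, pass to subsequences freely, and mark limits with a bar.

Only boundedly many norms need to be bounded from below, at most one for each assignment of types to groups. For each of them, keep the factors of a product test that attains at least half of the norm. Keep the $\mathcal B_i$ as well, and discard all other tests. This cannot increase any distance, so the sequence remains a sequence of counterexamples.

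Each component distribution is now a vector in $[-1,1]^K$ with first entry one, for a fixed $K$. The types become arrays $x_a=\bigotimes_ix_{ia}$ and $z_j=\bigotimes_iz_{ij}$. We may assume that all vectors and shares converge. Because the $\mathcal B_i$ were kept, $\{\bar z_{ij}:j\in S\}$ spans at least $d_i(S)$ dimensions. We write $\mathbf 1$ for the functional that reads the first entry.

The first lemma extends the splitting theorem of Lovitz and Petrov [2023] to algebras with nilpotent elements, which will encode colliding types. Its proof uses the Dyson transform, as in the linear Kneser theorems of Hou, Leung and Xiang [2002], Mirandola and Zémor [2015], and Beck and Lecouvey [2017].

Let $R=\prod_{c=1}^mR_c$, where each $R_c$ is a finite-dimensional commutative real algebra in which every element is a scalar plus a nilpotent. Let $\chi_c(u)$ be the scalar part of the $c$th coordinate of $u$. The idempotents of $R$ are the indicators $e_D$ of subsets $D\subseteq\{1,\ldots,m\}$. A product of subspaces means the span of the products of their elements. For a subspace $U$, let $\delta(U,D)$ be the dimension of $\{(\chi_c(u))_{c\in D}:u\in U\}$.

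**LEMMA 1** (splitting). *Let $U_i$, $i\in I$, be subspaces of $R$ that contain $1$, and let $F=\prod_iU_i$. Then $\{1,\ldots,m\}$ can be partitioned into blocks $D$ with $e_DF\subseteq F$, such that each block with $|D|\ge2$ satisfies*

$$
\sum_{c\in D}\dim R_c\ge2+\sum_{i\in I}\big(\delta(U_i,D)-1\big).
$$

**PROOF.** The sets $D$ with $e_DF\subseteq F$ form a Boolean algebra. Take its atoms as blocks. By restricting to one atom, we may assume that $m\ge2$ and that no idempotent other than $0$ and $1$ maps $F$ into itself. The same then holds for every partial product of the $U_i$, and $F\ne R$. Write $\delta(U)$ for $\delta(U,\{1,\ldots,m\})$. It suffices to show that

$$
\dim UV\ge\dim V+\delta(U)-1\tag{A.2}
$$

whenever $1\in U\cap V$ and no nontrivial idempotent maps $UV$ into itself.

Fix an invertible $u\in U$. Consider the pairs of subspaces $(H,W)$ with

$$
1\in H\subseteq u^{-1}U,\qquad V\subseteq W,\qquad HW\subseteq u^{-1}UV,\qquad\dim H+\dim W\ge\dim U+\dim V.
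$$

One such pair is $(u^{-1}U,V)$. Choose a pair with $\dim H$ minimal. For invertible $w\in W$, the pair $(H\cap w^{-1}W,\ W+wH)$ has the same four properties, so minimality gives $wH\subseteq W$. The invertible elements span $W$, because $1\in W$. Hence $HW\subseteq W$.

Suppose that $\chi_c(h)$ does not depend on $c$ for any $h\in H$. Then $\dim H\le\dim U-\delta(U)+1$, and (A.2) follows from $\dim UV\ge\dim W$.

Otherwise some $h\in H$ has two different scalar parts. By the Chinese remainder theorem, a polynomial in $h$ is a nontrivial idempotent $e$. Then $eW\subseteq W$, and so $euV\subseteq UV$. If this occurred for every invertible $u\in U$, a nonempty open subset of $U$ would be covered by the finitely many subspaces $\{u\in U:euV\subseteq UV\}$. One of them would equal $U$, so that $eUV\subseteq UV$, a contradiction. □

**PROOF OF THEOREM 1.** Let

$$
\Delta\equiv\min_{A_1,\ldots,A_p}\ \max_j\Big\|\sum_{a\in A_j}w_ax_a-\pi_jz_j\Big\|,
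$$

and suppose that $\Delta>0$ and $\|P_G-P_0\|=o(\Delta)$. We may assume that the minimizing partition is fixed, that $\Delta$ converges, and that each $w_a/\Delta$ has a limit $\omega_a\in[0,\infty]$.

Call $a$ *heavy* if $\omega_a=\infty$ and *light* otherwise. Let $H_j$ be the set of heavy types in $A_j$, and put $T_j\equiv\sum_{a\in H_j}w_ax_a-\pi_jz_j$. Then $T_j=O(\Delta)$. Writing $T_j^*$ for the limit of $T_j/\Delta$, we have

$$
\sum_{j=1}^pT_j^*+\sum_{a\text{ light}}\omega_a\bar x_a=0.\tag{A.3}
$$

We will partition the light types into sets $L_1,\ldots,L_p$ such that

$$
T_j^*+\sum_{a\in L_j}\omega_a\bar x_a=0\qquad\text{for all }j.\tag{A.4}
$$

The groups $H_j\cup L_j$ then have discrepancy $o(\Delta)$, which contradicts the definition of $\Delta$.

*Step 1: measurements that vary within a group.* Suppose that $\Delta\to0$. Then each $H_j$ is nonempty. Fix $j$, and give functions on $H_j$ the inner product $\langle g,h\rangle=\sum_aw_ag(a)h(a)$. Identify this space with Euclidean space through $g\mapsto(\sqrt{w_a}\,g(a))_a$. Let $\xi_i(a)\equiv x_{ia}-z_{ij}$, with entries $\xi_{ik}(a)$. The total mass and the one-way and two-way margins of $T_j$ are $O(\Delta)$, so

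$$
\langle\xi_{ik},1\rangle=O(\Delta),\qquad\langle\xi_{ik},\xi_{i'k'}\rangle=O(\Delta)\quad(i\ne i').\tag{A.5}
$$

Let $J_j$ be the set of $i$ such that $\langle\xi_{ik},\xi_{ik}\rangle/\Delta\to\infty$ for some $k$. For the other $i$, we may assume that all these ratios are bounded. For each $i\in J_j$, normalize one such entry to unit length. By (A.5), these vectors and the normalized constant converge to an orthonormal system. Its orthogonal complement $E_j$ has dimension

$$
\dim E_j=|H_j|-1-|J_j|\ge0.\tag{A.6}
$$

Now let $i\notin J_j$, and let $\ell$ be a linear functional on $\mathbb R^K$. Then $\ell(\xi_i)/\sqrt\Delta$ converges to a vector $v_i(\ell)$, which lies in $E_j$ by (A.5). Also $\max_{a\in H_j}|\xi_i(a)|\to0$, because these types are heavy.

Put $J\equiv\bigcup_jJ_j$. By (A.6), $|J|\le r$. If $\Delta$ has a positive limit, all types are light, and we put $J_j=J=\emptyset$. In either case, let $I$ be the complement of $J$.

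*Step 2: an algebra for each term.* Fix a nonzero linear functional $f$ on $\bigotimes_{i\in J}\mathbb R^K$, which is a nonzero scalar if $J=\emptyset$. Applying $f$ turns each term of (A.3) into a multilinear form in functionals $(\ell_i)_{i\in I}$. We represent each form as

$$
\lambda\Big(\prod_{i\in I}u_i(\ell_i)\Big),\tag{A.7}
$$

where the $u_i$ are linear maps into an algebra, $u_i(\mathbf 1)=1$, and $\lambda$ is a linear functional on that algebra.

For a light type $a$, take the algebra $\mathbb R$ and $u_i(\ell)=\ell(\bar x_{ia})$. If $\Delta$ has a positive limit, $T_j^*$ is a nonzero multiple of $\bar z_j$, and we treat it in the same way.

If $\Delta\to0$, put $\varphi(a)\equiv f(\bigotimes_{i\in J}x_{ia})$, and expand $T_j$ using $x_{ia}=z_{ij}+\xi_i(a)$ for $i\in I$. Terms with three or more factors $\xi_i$ are $o(\Delta)$, by Step 1 and the Cauchy–Schwarz inequality. With $c_i\equiv\ell_i(\bar z_{ij})$, the form given by $T_j^*$ is therefore

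$$
\beta_0\prod_ic_i+\sum_i\beta_i(\ell_i)\prod_{l\ne i}c_l+\sum_{i<i'}B\big(v_i(\ell_i),v_{i'}(\ell_{i'})\big)\prod_{l\ne i,i'}c_l .\tag{A.8}
$$

Here all indices range over $I$, $B(g,h)\equiv\sum_a\bar\varphi(a)g_ah_a$, and

$$
\beta_0\equiv\lim\Delta^{-1}\Big(\sum_{a\in H_j}w_a\varphi(a)-\pi_jf\big(\textstyle\bigotimes_{i\in J}z_{ij}\big)\Big),\qquad
\beta_i(\ell)\equiv\lim\Delta^{-1}\sum_{a\in H_j}w_a\varphi(a)\,\ell(\xi_i(a)).
$$

These limits exist because $T_j/\Delta$ converges, as is seen by taking all, or all but one, of the $\ell_i$ equal to $\mathbf 1$.

Let $R_j\equiv\mathbb R\oplus E_j\oplus\mathbb R\tau$, with multiplication $gh=B(g,h)\tau$ for $g,h\in E_j$, $\tau E_j=0$, and $\tau^2=0$. This algebra is commutative, and it is associative because all triple products in $E_j\oplus\mathbb R\tau$ vanish. Set

$$
u_i(\ell)\equiv\ell(\bar z_{ij})+v_i(\ell)+\beta_i(\ell)\tau,\qquad\lambda(1)=\beta_0,\quad\lambda(E_j)=0,\quad\lambda(\tau)=1.
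$$

Then (A.7) equals (A.8). In both cases, the algebra for $T_j^*$ has dimension $|H_j|+1-|J_j|$.

*Step 3: counting dimensions.* Let $R$ be the product of all these algebras. Then

$$
\dim R\le2p+r-|J|.\tag{A.9}
$$

Let $U_i\subseteq R$ be the range of the combined map $u_i$, and let $\lambda$ be the sum of the functionals. By (A.3), $\lambda$ vanishes on $F=\prod_{i\in I}U_i$. So it vanishes on $e_DF$ for each block $D$ of Lemma 1. That is, the forms in each block sum to zero.

Suppose that a block contains the terms $T_j^*$ for $j\in S$, with $|S|\ge2$. By Lemma 1 and (A.1), its dimension is at least $2|S|+1+r-|J|$.

A block that contains exactly one $T_j^*$ has dimension at least two. If $\Delta\to0$, this holds because $\dim R_j\ge2$. Otherwise the form given by $T_j^*$ is nonzero, so the block must contain another term.

Hence, if some block had $|S|\ge2$, we would get $\dim R\ge2p+1+r-|J|$, contrary to (A.9). Each block thus contains at most one $T_j^*$. Attaching the blocks that contain none to group 1 gives a partition of the light types for which (A.4) holds after $f$ is applied.

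For a given partition, the functionals $f$ with this property form a linear subspace. There are finitely many partitions, and a real vector space is not a finite union of proper subspaces. So one partition works for every $f$, which is (A.4). □

The next lemma allows coefficients of either sign. It uses the matroid partition theorem of Edmonds and Fulkerson [1965]. Given matroids with rank functions $\operatorname{rk}_i$ on a finite set $B$, that theorem says that $B$ can be partitioned into sets $B_i$, with $B_i$ independent in the $i$th matroid, if and only if $\sum_i\operatorname{rk}_i(B')\ge|B'|$ for all $B'\subseteq B$. Matroid partitions are used to build interpolating products of linear forms by Nagel and Trok [2020].

**LEMMA 2** (separation). *Let $A$ and $B$ be disjoint finite sets. For $D\in\{A,B\}$, consider a sequence of arrays*

$$
T_D=\sum_{a\in D}\gamma_a\,v_a\otimes\bigotimes_{i\in I}x_{ia}
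$$

*of fixed dimensions, with arbitrary real $\gamma_a$ and convergent vect, such that $\bar x_{ia}\ne0$ for $a\in A$. Put $k\equiv|A|-\dim\operatorname{span}\{\bar v_a:a\in A\}$. Let $\operatorname{rk}_i(B'|a)$ be the rank of $\{\bar x_{ib}:b\in B'\}$ modulo $\bar x_{ia}$. If*

$$
\sum_{i\in I}\operatorname{rk}_i(B'|a)\ge|B'|+k\qquad\text{for all }a\in A\text{ and all nonempty }B'\subseteq B,\tag{A.10}
$$

*then $\|T_A\|=O(\|T_A+T_B\|)$.*

**PROOF.** We use Euclidean norms and induction on $|A|$, the empty case being trivial. It suffices to find, in any subsequence, a further subsequence along which the bound holds. Put $\varepsilon\equiv\|T_A+T_B\|$.

Fix $a\in A$. By (A.10) and the partition theorem, $B$ splits into sets $B_i$ such that $\bar x_{ia}$ and $\{\bar x_{ib}:b\in B_i\}$ are linearly independent. So there are, eventually, bounded functionals $\ell_i^a$ with $\ell_i^a(x_{ia})=1$ and $\ell_i^a(x_{ib})=0$ for $b\in B_i$. Their tensor product annihilates $T_B$.

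If $k=0$, there is also a bounded functional that equals one at $v_a$ and zero at the other $v_{a'}$, $a'\in A$. Hence $\gamma_a=O(\varepsilon)$ for every $a\in A$, and we are done.

If $k>0$, choose $a$ such that $\bar v_a$ is in the span of the other $\bar v_{a'}$. Removing $a$ lowers $k$ by one. If $v_a=0$ along the subsequence, remove $a$ and apply the induction hypothesis. Otherwise let $\Pi_0$ and $\Pi_i$ be the orthogonal projections onto the complements of $v_a$ and $x_{ia}$, each acting on its own factor. We may assume that they converge. Each of them annihilates the term $a$.

First apply $\Pi_0$ to both arrays. The rank of the remaining $\bar v_{a'}$ falls by at most one, so the new value of $k$ is at most the old one. By induction, $\|\Pi_0T_A\|=O(\varepsilon)$.

Next apply $\Pi_i$ instead, for some $i\in I$. Remove every $a'\in A$ with $\Pi_ix_{ia'}=0$. This lowers $k$ by at least one. For the other $a'\in A$, rescale $\Pi_ix_{ia'}$ to unit length, and let $x'$ be its limit. The preimage of $\mathbb Rx'$ under $\bar\Pi_i$ is a plane that contains $\bar x_{ia'}$. The new value of $\operatorname{rk}_i(B'|a')$ is the rank modulo this plane, so it is lower than the old value by at most one. Thus (A.10) still holds, and $\|\Pi_iT_A\|=O(\varepsilon)$ by induction.

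It follows that

$$
T_A=\gamma\,\frac{v_a}{|v_a|}\otimes\bigotimes_{i\in I}x_{ia}+O(\varepsilon)
$$

for a scalar $\gamma$. Applying $\langle v_a/|v_a|,\cdot\rangle\otimes\bigotimes_i\ell_i^a$ to $T_A+T_B$ gives $\gamma=O(\varepsilon)$. □

**PROOF OF THEOREM 2.** Put $T_j\equiv\theta_j-\theta_j'$. If the theorem fails, there is a sequence along which both groupings approach $\theta_0$, $\max_j\|T_j\|>0$, and $\|\sum_jT_j\|=o(\max_j\|T_j\|)$.

Let $A_j$ be the disjoint union of the types of $G$ and of $G'$ in group $j$, and put $n_j\equiv|A_j|$. Then $n_j\ge2$ and

$$
\sum_j(n_j-2)\le2r.\tag{A.11}
$$

The limiting shares, divided by $2\pi_j$, define a probability $\nu_j$ on $A_j$. It has full support because $\eta>0$, and $\sum_a\nu_j(a)\bar x_a=\bar z_j$. Hence, under $\nu_j$, functions of the form $a\mapsto\ell_i(\bar x_{ia})$ have means $\ell_i(\bar z_{ij})$ and are uncorrelated across $i$.

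Let $J_j$ be the set of $i$ such that $\bar x_{ia}\ne\bar z_{ij}$ for some $a\in A_j$. Nonconstant uncorrelated functions, together with the constant, are linearly independent. This has two consequences. First, the vectors $\bigotimes_{i\in J_j}\bar x_{ia}$, $a\in A_j$, span at least $|J_j|+1$ dimensions. Second, applying the same reasoning to the types of $G$ and of $G'$ separately gives $|J_j|\le n_j-2$.

Fix $j$. We apply Lemma 2 with $A=A_j$, $B=\bigcup_{l\ne j}A_l$, $v_a=\bigotimes_{i\in J_j}x_{ia}$, and $I$ the complement of $J_j$. Here

$$
k\le n_j-1-|J_j|.\tag{A.12}
$$

To verify (A.10), take a nonempty $B'\subseteq B$. Let $S$ consist of $j$ and of those $l$ for which $B'$ meets $A_l$. For $l\in S\setminus\{j\}$, define

$$
K_l\equiv\big\{i:\bar z_{il}\notin\operatorname{span}\{\bar x_{ib}:b\in B'\cap A_l\}\big\}\subseteq J_l .
$$

For each $i\in K_l$, choose a functional $\ell_i$ that vanishes on this span and equals one at $\bar z_{il}$. The functions $b\mapsto\ell_i(\bar x_{ib})$ on $A_l$ are nonconstant and uncorrelated, and hence linearly independent. They vanish on $B'\cap A_l$. Therefore $|K_l|\le n_l-|B'\cap A_l|$.

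Let $D\equiv J_j\cup\bigcup_lK_l$. By (A.11), $|D|\le\sum_l|J_l|\le2r$. For $i\notin D$ and $a\in A_j$, we have $\bar x_{ia}=\bar z_{ij}$ and $\operatorname{rk}_i(B'|a)\ge d_i(S)-1$. So (A.1), (A.11), and (A.12) give

$$
\begin{aligned}
\sum_{i\in I}\operatorname{rk}_i(B'|a)
&\ge2|S|-1+2r-|D|\\
&\ge2|S|-1+2r-|J_j|-\sum_{l\in S\setminus\{j\}}n_l+|B'|\\
&\ge|B'|+n_j-1-|J_j|\ \ge\ |B'|+k.
\end{aligned}
$$

Lemma 2 yields $\|T_j\|=O(\|\sum_lT_l\|)$ for every $j$, a contradiction. □

**PROOF OF THEOREM 3.** For (i), the true structure belongs to the set in (3.1) with probability at least $1-\alpha$.

For (ii), a grouping of fewer than $p$ types into $p$ groups has an empty group. By Theorem 1, structures with fewer than $p$ types therefore satisfy $\|P_G-P_0\|\ge\min_j\pi_j/C$. As $\|P_n-P_0\|=O_P(1/\sqrt n)$, we get $\Pr[\widehat p=p]\to1$.

Both $P_{\widetilde G}$ and $P_{\widehat G}$ are within $O_P(1/\sqrt n)$ of $P_0$. By Theorem 1, $\theta(\widetilde G)$ and $\theta(\widehat G)$ are that close to $\theta_0$. With probability tending to one, $\theta(\widetilde G)$ has no empty group, and so it equals $\widetilde\theta$ up to labels. Hence $d(\widehat\theta,\theta_0)=O_P(1/\sqrt n)$. For any estimator $\widehat\theta$, Theorem 1 also gives

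$$
\widehat\rho\le d(\widehat\theta,\theta_0)+C\big(c_\alpha/\sqrt n+\|P_n-P_0\|\big).
$$

For (iii), put $\varepsilon_n\equiv\|P_n-P_G\|+1/n$. Then

$$
\|P_{\widehat G}-P_G\|\le2\varepsilon_n,\qquad\|P_{\widetilde G}-P_0\|\le2(\delta+\varepsilon_n).
$$

If $\delta$ and $\varepsilon_n$ are below a small constant, the preceding argument places $\widetilde\theta$, $\widehat\theta$, and $\theta(G)$ within $\delta_0$ of $\theta_0$. Theorem 2 then gives

$$
d(\widehat\theta,\theta(G))\le2C\varepsilon_n.\tag{A.13}
$$

For large $n$, the same two theorems give $d(\theta(G'),\theta(G))\le C(\varepsilon_n+c_\alpha/\sqrt n)$ for every $G'$ in the set in (3.1). Assumption 3 completes the proof. □

**PROOF OF THEOREM 4.** Take deterministic sequences $G,G'\in\mathcal G$ with groupings $\theta,\theta'$ that approach $\theta_0$. We first show that

$$
(\theta_j-\theta_j')f=(P_G-P_{G'})\psi+o(\|P_G-P_{G'}\|).\tag{A.14}
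$$

Keep only the tests $\mathcal B_i\cup\{f_i\}$, argue along subsequences, and use the notation of the proof of Theorem 2.

Fix a group $l$, and functionals $\ell_1,\ldots,\ell_q$ such that $\ell_i(\bar z_{il})=0$ for at least $n_l$ indices $i$. We claim that

$$
\Big(\bigotimes_i\ell_i\Big)(T_l)=o(\|T_l\|).\tag{A.15}
$$

Let $k$ and $v_a$ refer to group $l$. By (A.12), at least $k+1$ of these indices lie outside $J_l$. Call them $i_0,\ldots,i_k$. For each of them, $\ell_i(x_{ia})=o(1)$ for all $a\in A_l$. Choose $A^0\subseteq A_l$ such that the $\bar v_a$, $a\in A^0$, form a basis of the span of all the $\bar v_a$. Call the remaining types $a_1,\ldots,a_k$.

For $t=1,\ldots,k$, replace $\ell_{i_t}$ by $\ell_{i_t}-\ell_{i_t}(x_{i_ta_t})\mathbf 1$. This changes the left side of (A.15) by $o(\|T_l\|)$ and annihilates the terms $a_1,\ldots,a_k$.

The product of the other $q-k$ factors includes $\ell_{i_0}$, so it is $o(1)$ on $A^0$. It therefore agrees on $A^0$ with a linear functional of $v_a$ whose norm is $o(1)$. Substitute this functional for those factors, using $\mathbf 1$ in all unused positions. No value on $A_l$ changes, and the resulting functional has norm $o(1)$. This proves (A.15).

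By (A.11), $n_l\le2r+2$. Each term of $\psi$ has at least $2r+2$ factors $g_i$, and $\mu_{il}g_i=0$ for $l\ne j$. The function $f-\psi$ is the sum in (3.2) taken over $|M|\le q/2$. Each of its terms has at least $2r+2$ factors $f_i-g_i$, and $\mu_{ij}(f_i-g_i)=0$. Hence

$$
T_l\psi=1\{l=j\}\,T_jf+o(\|T_l\|).
$$

Summing over $l$ and applying Theorem 2 gives (A.14).

Now apply (A.14) to $\widehat G$ and $G_n$. Their groupings converge to $\theta_0$ in probability, and $\|P_{\widehat G}-P_{G_n}\|=O_P(1/\sqrt n)$. The functions $\widehat\psi$ and $\psi$ are combinations of the same finitely many product tests, and their coefficients differ by $o_P(1)$. So

$$
\widehat\vartheta-\theta_j(G_n)f=(P_{\widehat G}-P_{G_n})\psi+(P_n-P_{\widehat G})\psi+o_P(1/\sqrt n),
$$

which is the stated expansion. As $\psi$ is bounded and $P_{G_n}\to P_0$ in total variation, the Lindeberg central limit theorem and the law of large numbers give the remaining claims. □

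**PROOF OF THEOREM 5.** (i) For $i<q$, let $\nu_i$ be a distribution with bounded density relative to $\mu_{i1}$. For small $c>0$, write $\mu_{i1}=c\nu_i+(1-c)\sigma_i$, where $\sigma_i$ is a distribution. Put $\nu\equiv\bigotimes_{i<q}\nu_i$ and $\mu\equiv\bigotimes_{i<q}\mu_{i2}$. Telescoping gives

$$
z_1=c^{q-1}\,\nu\otimes\mu_{q1}+\sum_{k=1}^{q-1}c^{k-1}(1-c)\Big(\bigotimes_{i<k}\nu_i\Big)\otimes\sigma_k\otimes\Big(\bigotimes_{i>k}\mu_{i1}\Big).
$$

Let $t\equiv\pi_1c^{q-1}$. Form $G_t$ from $G_0$ by replacing $\pi_1z_1$ with $\pi_1$ times the $q-1$ terms of the sum, and $\pi_2z_2$ with the product measure $\mu\otimes(\pi_2\mu_{q2}+t\mu_{q1})$. Then $G_t$ has $p+q-2\le\bar p$ types, and

$$
P_{G_t}-P_0=t\,(\mu-\nu)\otimes\mu_{q1}.\tag{A.16}
$$

As $t\to0$, exactly $p$ of these types keep positive shares, and they converge to the types of $G_0$. By linear independence, a grouping close to $\theta_0$ must place them in the corresponding groups. Group 2 then has share at least $\pi_2+t$. Therefore, for small $t$,

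$$
d(\theta_0,\Theta(G_t))\ge t.\tag{A.17}
$$

Under overlap, take $\nu_i=\mu_{i2}$ and fix $t$. Then $P_{G_t}=P_0$, and $G_t\in\mathcal G$ for small $\eta$. Honesty at $G_t$ and (A.17) give the first statement.

For the second, let $\nu_i$ be $\mu_{i2}$ conditioned on $\{\mathrm d\mu_{i2}/\mathrm d\mu_{i1}\le L\}$. Since $P_0\ge\pi_2z_2$, (A.16) gives

$$
\chi^2(P_{G_t}\|P_0)\le\frac{t^2}{\pi_2}\,\chi^2(\nu\|\mu)\,\big(1+\chi^2(\mu_{q1}\|\mu_{q2})\big),
$$

and $\chi^2(\nu\|\mu)\to0$ as $L\to\infty$. Put $\gamma\equiv(1-\alpha)/3$. Suppose that, for some $M$ and all large $n$, the event $d(\widehat\theta,\theta_0)+\widehat\rho\le M/\sqrt n$ has probability at least $1-\gamma$ under $P_0$. Take $t=2M/\sqrt n$, and fix $L$ so large that sample probabilities under $P_{G_t}$ and $P_0$ differ by at most $\gamma$. The event then has probability at least $1-2\gamma$ under $P_{G_t}$. By (A.17) it is disjoint from the coverage event, which has probability at least $3\gamma$. This is a contradiction.

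For the claim that follows the theorem, mix each component of $G_t$ with a point mass of weight $h$, using distinct points for distinct types. The components are linearly independent at $h=1$, and hence for all but finitely many $h$. For each $n$, taking $h$ small changes the sample distribution and the groupings by arbitrarily little. Both arguments therefore go through, with $t/2$ in the first statement.

(ii) We match moments along a segment, as in the non-identification examples of Vandermeulen and Scott [2019]. For $t\in[0,1]$, let

$$
x(t)\equiv\bigotimes_{i=1}^q\big((1-t)\mu_{i1}+t\mu_{i2}\big),
$$

which is a polynomial in $t$ of degree at most $q\le2r+2$. For small $h>0$, put

$$
N\equiv\frac{4^r}{(2r+1)!\,h^{2r+1}},\qquad\zeta\equiv\frac{\pi_1}{\pi_2N}.
$$

Let $t_0<\cdots<t_{2r+3}$ be the points $0,h,\ldots,(2r+1)h,1-\zeta,1$, and put $b_k\equiv1/\prod_{l\ne k}(t_k-t_l)$. These divided-difference weights annihilate polynomials of degree at most $2r+2$. So $\sum_kb_k=0$ and $\sum_kb_kx(t_k)=0$.

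The signs of the $b_k$ alternate. Each sign occurs at $r+1$ points near zero and at one point near one. Define $G$ by replacing types 1 and 2 with the $x(t_k)$ for which $b_k>0$, with shares proportional to $|b_k|$ and summing to $\pi_1+\pi_2$. Define $G'$ in the same way from the negative weights. Both have $p+r$ types, and $P_G=P_{G'}$.

As $h\to0$, we have $|b_k|\sim N4^{-r}\binom{2r+1}{k}$ for $k\le2r+1$, and $|b_k|\sim N\pi_2/\pi_1$ for the last two points. The corresponding shares converge to $\pi_14^{-r}\binom{2r+1}{k}$ and to $\pi_2$. Hence $G,G'\in\mathcal G$ eventually, and $P_G\to P_0$ in total variation. Moreover, group 2 of the closest grouping consists of the one point near one.

Let $Q(t)\equiv\prod_{k\le2r+1}(t-kh)$. The last two weights have absolute values $1/(\zeta Q(1-\zeta))$ and $1/(\zeta Q(1))$. These differ because $Q$ is strictly increasing near one.

(iii) Suppose that such an expansion exists, and write $\vartheta(G)$ for the share of group 2. Consider two admissible sequences with $\chi^2(P_{G_n}\|P_{G_n'})=O(1/n)$. By contiguity, both expansions hold under $P_{G_n}$. Subtracting them gives

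$$
\vartheta(G_n)-\vartheta(G_n')=(P_{G_n}-P_{G_n'})\psi+o(1/\sqrt n).\tag{A.18}
$$

Let $g(t)\equiv x(t)\psi$, a polynomial of degree at most $q$. By overlap, every coefficient of the polynomial $x(t)$ is dominated by a multiple of $z_1$. All the distributions used below dominate a fixed positive multiple of $z_1$. This verifies the $\chi^2$ condition in each case.

Moving share $1/\sqrt n$ from type 1 to type 2 in $G_0$ and applying (A.18) gives $g(1)-g(0)=1$.

Next fix $1\le k\le2r+1$, and let $h^k=1/\sqrt n$. Replace type 1 by the types $x(lh)$, with shares $\pi_12^{1-k}\binom kl$. Use the even $l\in\{0,\ldots,k\}$ for $G_n$ and the odd $l$ for $G_n'$. Both structures belong to $\mathcal G$ and have $\vartheta=\pi_2$ for large $n$. Furthermore,

$$
\sqrt n\,(P_{G_n}-P_{G_n'})\psi\to(-1)^k\pi_12^{1-k}g^{(k)}(0).
$$

By (A.18), $g^{(k)}(0)=0$. Splitting type 2 in the same way gives $g^{(k)}(1)=0$. So $g'$ is a nonzero polynomial of degree at most $q-1$ with at least $4r+2$ zeros, counted with multiplicity. This requires $q\ge4r+3$. □

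**PROOF OF PROPOSITION 1.** By Theorem 1, $\theta(G)$ is within $O(\delta)$ of $\theta_0$ for every class of tests. Let $\varepsilon_{nk}$ be $\varepsilon_n$ computed from the $k$th class. That class has a bounded number of product tests, so $\mathbb E\,\varepsilon_{nk}^2\le C/n$ uniformly in $k$.

The constants in (A.13) do not depend on $k$, and the $\theta_{0j}$ are distinct on the tests $\mathcal B_l$. So, if $\delta$, $\varepsilon_{n1}$, and $\varepsilon_{nk}$ are below a small constant, the relabeling that matches $\widehat\theta^{(1)}$ to $\theta(G)$ also matches $\widehat\theta^{(k)}$ to it. Since group shares are at least $\eta$, we then have $|\widehat\gamma_{jk}-\gamma_{jk}|\le C\varepsilon_{nk}$.

Otherwise the error is at most $2\sqrt2$, and by Chebyshev's inequality this case has probability at most $C/n$. Hence $\mathbb E(\widehat\gamma_{jk}-\gamma_{jk})^2\le C/n$ for every $k$. Parseval's identity gives the result. □
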